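# THE TWO-FIFTHS BARRIER FOR PREDETERMINED MULTI-PASS SGD ON CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under finite-variance noise, the last iterate of stochastic gradient descent (SGD) on a smooth convex objective has optimal almost-sure exponent $1/3$ when each step uses a fresh sample. We show that using fewer samples, and repeating them, is polynomially faster. For convex sample losses with a smooth population risk in finite dimension, plain SGD with about $t^{4/5}$ samples in its first $t$ steps has excess population risk $O(t^{-2/5}\log^6 t)$ almost surely. We prove that no stepsizes and data order chosen independently of the data can guarantee a larger exponent. Under a $p$th moment condition, the optimal exponent is $2(p-1)/(3p-1)$ for $1<p\le2$ and $2p/(3p+4)$ for $2\le p\le4$. It exceeds the one-pass exponent whenever $1<p<4$. We also find the exact exponent under every polynomial limit on repetitions and, for $p\le2$, on stored samples.

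## 1 INTRODUCTION

A run of SGD is specified by its stepsizes and by the order in which it visits the data. Almost-sure last-iterate theory has mostly optimized the stepsizes while giving each step a new independent sample. This looks like the most favorable order, since a repeated sample costs a gradient evaluation and carries no new information about the population.

In that setting the answer is known. For smooth convex objectives and finite-variance noise, Liu & Yuan (2024) obtained every almost-sure exponent below $1/3$. Anonymous (2026) proved that no deterministic schedule guarantees more, even with additive i.i.d. noise. This *cube-root barrier* comes from rare large gradients. A long stream contains extreme samples, and steps short enough to absorb them are too short to cross flat regions. Since the obstruction grows with the number of distinct samples, we ask:

> *If the data order is designed together with the stepsizes, how far can the cube-root rate be improved?*

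We answer this for finite-dimensional problems with convex sample losses and a smooth population risk. Time counts gradient evaluations, and error is measured on the population. Under finite variance our results are as follows.

1. **Repetition beats fresh data.** In stage $k$, draw $16^k$ samples and make $2^k$ passes over them with stepsize $8^{-k}k^{-5}$. Without clipping, averaging or projection,
$$f(x_t)-f^*=O(t^{-2/5}\log^6t)\quad\text{almost surely}.$$
2. **The improvement stops at $2/5$.** For each $r>2/5$, a single two-dimensional instance violates the rate $t^{-r}$ almost surely, for all stepsizes and data orders chosen independently of the data and initialization.
3. **The required resources are determined exactly.** With $O(t^\kappa)$ uses of each sample, the optimal exponent is $\min\{2/5,(1+\kappa)/3\}$. With $O(t^\beta)$ stored samples, it is $\min\{2/5,\max\{1/3,\beta/2\}\}$.

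To see where $2/5$ comes from, suppose that $t$ steps of size $\alpha$ cycle through $n$ samples. Slow progress costs $1/(\alpha t)$. The largest gradient can have size about $\sqrt n$, and each visit to it costs $\alpha^2n$. Sampling error costs $n^{-1/2}$. Fresh data forces $n=t$, where the first two terms balance at $t^{-1/3}$ and the third is negligible. All three balance at $n=t^{4/5}$ and $\alpha=t^{-3/5}$.

Reuse makes both halves of this calculation harder to prove. Gradients are no longer conditionally unbiased, so the supermartingale argument for the upper bound does not apply directly. Shocks at different times are dependent, which obstructs the Borel–Cantelli argument for the lower bound. We instead study the noise accumulated over every window of consecutive steps.

**Related work and positioning.** The closest result is that of Anonymous (2026), from which we take the pairing of a heavy-tailed quadratic with a flat power function. Ou et al. (2026) prove the cube-root barrier for bounded predictable stepsizes, placing the two obstructions in separate coordinates. Both works use fresh samples.

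Faster rates are known when the algorithm is changed. Averaging gives every exponent below $1/2$ (Sebbouh et al., 2021). For $1<p\le2$, Peng et al. (2026) obtain the time-uniform exponent $2(p-1)/(3p-1)$ by clipping, and prove it optimal among rules that rescale one fresh gradient per step. For convex losses, we reach that exponent without inspecting any gradient. Their lower bound does not cover reuse, and ours does not cover clipping.

Multi-pass SGD has been studied through stability (Hardt et al., 2016; Bassily et al., 2020), and it can overfit quickly in high dimension (Vansover-Hager et al., 2025). Extra passes can improve least-squares rates for a given number of samples (Pillaud-Vivien et al., 2018; Lin et al., 2025). Growing sample sizes have been combined with variance reduction (Daneshmand et al., 2016). Savings in the number of steps from repetition are known in nonconvex feature learning (Arnaboldi et al., 2024; Liu et al., 2026). To our knowledge, neither a polynomial advantage of repetition in the present convex setting nor its optimal size was known.

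## 2 PROBLEM SETUP AND MAIN RESULTS

Fix $p\in(1,4]$ and put $q:=\min\{p,2\}$. An *instance* consists of:

- a convex function $f:\mathbb R^d\to\mathbb R$ with an $L$-Lipschitz gradient, a minimizer $x^*$, and minimum $f^*$;
- i.i.d. samples $Z_1,Z_2,\dots$ and an initialization $x_0$ independent of them;
- a jointly measurable oracle $g$ such that, for some $C_0<\infty$ and all $x,y,z$,

$$\mathbb E g(x,Z_1)=\nabla f(x),\qquad \mathbb E\|g(x,Z_1)\|^p\le C_0(1+\|x-x^*\|)^p, \tag{1}$$
$$\langle g(x,z)-g(y,z),x-y\rangle\ge0. \tag{2}$$

For $p=2$, the moment bound follows from the ABC condition used by Anonymous (2026), namely $\mathbb E\|g\|^2\le A(f-f^*)+B\|\nabla f\|^2+C$. Condition (2) holds whenever $g(\cdot,z)$ is a subgradient of a convex, possibly nonsmooth, loss. It holds for the counterexamples that establish the cube-root barrier in that paper.

A *plan* is a deterministic sequence $(\alpha_t,i_t)_{t\ge0}$ of positive stepsizes and sample indices. It generates
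$$x_{t+1}=x_t-\alpha_t\,g(x_t,Z_{i_t}).$$
Its repetition count and storage are
$$K(t):=\max_i\#\{s<t:i_s=i\},\qquad B(t):=\#\big(\{i_s:s\le t\}\cap\{i_s:s\ge t\}\big).$$
The *optimal exponent* of a class of plans is the supremum of those $r$ for which one plan in the class gives $t^r(f(x_t)-f^*)\to0$ almost surely on every instance. Constants in almost-sure bounds may depend on the instance and the sample path.

**Theorem 2.1** (Rates of staged multi-pass SGD)**.** *Let $\nu\in(0,1]$ and*
$$r=r(\nu):=\min\Big\{\nu\Big(1-\frac1q\Big),\ \frac23\Big(1-\frac\nu p\Big)\Big\}. \tag{3}$$
*In stage $k\ge1$, put $T=32^k$, take $\lceil T^\nu\rceil$ new samples, and make $\lceil T^{1-\nu}\rceil$ passes over them with stepsize $k^{-5}T^{r-1}$. Each pass may use any predetermined permutation. Then, on every instance,*
$$f(x_t)-f^*=O(t^{-r}\log^6t)\quad\text{almost surely}.$$

By conditioning, the theorem also covers independent random reshuffling. The choice $\nu=1$ is one-pass SGD, with exponent $r_1:=2(p-1)/(3p)$. The two terms in (3) meet at $\nu_*:=r_*/(1-1/q)\le1$, where
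$$r_*:=\begin{cases}\dfrac{2(p-1)}{3p-1},&1<p\le2,\\[2mm]\dfrac{2p}{3p+4},&2\le p\le4.\end{cases}$$

**Theorem 2.2** (Barrier for arbitrary plans)**.** *Fix $\kappa,\beta\ge0$ and one of the following classes, with its associated value $\rho$.*

| | Class of plans | $\rho$ |
|---|---|---|
| (a) | all plans | $r_*$ |
| (b) | $K(t)=O(t^\kappa)$ | $\min\{r_*,\ r_1+2\kappa/(3p)\}$ |
| (c) | $B(t)=O(t^\beta)$, when $p\le2$ | $\min\{r_*,\ \max\{r_1,\ \beta(1-1/p)\}\}$ |

*For every $r>\rho$ there is one instance, with $L=1$, symmetric additive noise and $x_0$ uniform on the unit cube, on which every plan in the class satisfies*
$$\limsup_{t\to\infty}t^r\big(f(x_t)-f^*\big)=\infty\quad\text{almost surely}.$$
*In (a) and (b), the instance is two-dimensional.*

The instance does not depend on the plan. By Fubini's theorem, it therefore also defeats random plans in the class that are independent of the data and initialization. This includes sampling with replacement.

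**Corollary 2.3** (Sharp exponents)**.** *Each value $\rho$ in Theorem 2.2 is the optimal exponent of its class. In particular, repetition strictly improves the one-pass exponent for every $1<p<4$. At $p=4$, both exponents equal $1/2$.*

Thus fresh data can be harmful. For $\nu>\nu_*$, part (b) shows that no retuning of the stepsizes lets the data order of Theorem 2.1 exceed $r(\nu)$, which decreases as the amount of data grows.

## 3 PROOF OVERVIEW

### 3.1 UPPER BOUND: FROM WINDOWS TO EVERY ITERATE

Within a pass the samples are i.i.d., but the starting point depends on them. We therefore compare SGD with population gradient descent for all starting points in a ball at once. A martingale estimate handles a finite net, and (2) extends it to the ball. Up to logarithms, $j$ steps within a pass over $n$ samples produce an error of at most $\alpha(\sqrt j+n^{1/p})$.

We add the errors of successive passes without using cancellation. The two restrictions in (3) ensure that every window of $j$ steps in a stage has squared error at most about $T^{-r}(1+\alpha j)$. A deterministic halving argument converts this into an objective bound at every step.

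### 3.2 LOWER BOUND: THREE BUDGETS

Consider a suitable window inside $[T,2T)$. Let sample $i$ be used $k_i$ times there, with largest stepsize $a_i$ and total stepsize $w_i\le k_ia_i$. Up to logarithms, the rate $t^{-r}$ forces
$$\|k\|_1\le T,\qquad \|a\|_p\lesssim T^{-r/2},\qquad \|w\|_q\lesssim1.$$
These bounds account for computation, shocks and sampling error. The last two follow from an anti-concentration inequality for seminorms, which allows arbitrary patterns of repetition. Progress on a flat objective requires $\|w\|_1$ to be nearly $T^r$. Hölder's inequality shows that this is impossible when $r>r_*$.

## 4 FURTHER DISCUSSIONS

### 4.1 SHORT MEMORY DOES NOT HELP

For $p\le2$, Theorem 2.2(c) shows that storage $O(t^{2/3})$ gives no gain in the exponent. In particular, repeating each sample consecutively, as in the simplest form of data echoing (Choi et al., 2019), cannot break the cube-root barrier.

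### 4.2 THE ROLE OF CONVEX SAMPLE LOSSES

Some condition on the individual samples, such as (2), is necessary for any gain.

**Proposition 4.1** (Reuse with unrestricted oracles)**.** *Suppose a plan has $i_t\in\{i_0,\dots,i_{t-1}\}$ for infinitely many $t$. There is a two-dimensional problem satisfying the ABC condition and all our assumptions except (2) on which, almost surely, $f(x_t)-f^*=1/2$ infinitely often.*

Every other plan has bounded $K(t)$ and falls under Theorem 2.2(b) with $\kappa=0$. Hence, over all measurable i.i.d. ABC oracles, the cube-root barrier extends to every deterministic data order.

## 5 CONCLUSION

For convex losses with a smooth population risk and finite variance in finite dimension, designing the data order raises the optimal almost-sure last-iterate exponent from $1/3$ to exactly $2/5$. The gain persists for all moment orders $1<p<4$. We have not determined the optimal logarithmic factor, the storage trade-off for $p>2$, or the exponent in infinite dimension.

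## A PRELIMINARY RESULTS

In Appendices A and B we translate $x^*$ to $0$. Write $F:=f-f^*$ and $\Phi(x):=x-\alpha\nabla f(x)$, where $0<\alpha\le\min\{1,1/L\}$.

### A.1 PERTURBED GRADIENT DESCENT

The map $\Phi$ is nonexpansive, fixes $0$, and does not increase $F$. For all $x,z,e$ and $j\ge1$,
$$F(\Phi^jx)\le F(z)+\frac{\|x-z\|^2}{2\alpha j},\qquad F(x+e)\le2F(x)+L\|e\|^2. \tag{S1}$$
The first bound follows by summing the standard inequality $2\alpha(F(\Phi x)-F(z))\le\|x-z\|^2-\|\Phi x-z\|^2$. The second follows from the descent lemma and $\|\nabla f\|^2\le2LF$.

The next lemma uses shrinking suffixes, as in Shamir & Zhang (2013) and Jain et al. (2019).

**Lemma A.1** (Window criterion)**.** *Let $a<t$. Suppose that points $x_a,\dots,x_t$ satisfy*
$$\|x_{s+j}-\Phi^jx_s\|^2\le\eta(1+\alpha j)\qquad(a\le s<s+j\le t), \tag{S2}$$
*and that $\|x_a-z\|^2\le\eta(1+\alpha(t-a))$. Then, with $C_L$ depending only on $L$,*
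$$F(x_t)\le2F(z)+C_L\,\eta\log(2+t-a).$$

*Proof.* Put $j=t-a$. If $\alpha j\le2$, then $\|x_t-\Phi^jz\|\le2\sqrt{3\eta}$, and (S1) gives $F(x_t)\le2F(z)+12L\eta$.

Otherwise $j\ge3$. Let $i=\lfloor j/2\rfloor\ge j/3$ and $z'=\Phi^ix_a$. By (S1),
$$F(z')\le F(z)+\frac{\eta(1+\alpha j)}{2\alpha i}\le F(z)+3\eta.$$
Also $\|x_{a+i}-z'\|^2\le\eta(1+\alpha i)\le\eta(1+\alpha(j-i))$. The hypotheses therefore hold with $(a+i,z')$ in place of $(a,z)$, and the remaining length is at most $2j/3$. The first case is reached after at most $\log_{3/2}j$ replacements. □

### A.2 AN ENVELOPE FOR THE ORACLE

**Lemma A.2** (Envelope)**.** *There is a constant $\sigma\ge1$ such that, for every $R\ge1$, some measurable function $\Gamma$ satisfies $\mathbb E\Gamma(Z_1)^p\le\sigma$ and*
$$\max\{\|g(x,z)\|,\|\nabla f(x)\|\}\le R\,\Gamma(z)/2\qquad\text{whenever }\|x\|\le2R.$$

*Proof.* Let $V$ consist of the $2d$ signed coordinate vectors of length $4\sqrt dR$. Choose $v\in V$ with $\langle g(x,z),v\rangle\ge4R\|g(x,z)\|$. By (2),
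$$2R\|g(x,z)\|\le\langle g(x,z),v-x\rangle\le\langle g(v,z),v-x\rangle\le6\sqrt dR\|g(v,z)\|.$$
Take $\Gamma(z)=4L+6\sqrt d\,R^{-1}\max_{v\in V}\|g(v,z)\|$. By (1), its $p$th moment is bounded uniformly in $R\ge1$. □

## B PROOF OF THEOREM 2.1

### B.1 ONE WINDOW, ALL STARTING POINTS

Let $X_i(x)$ be the result of $i$ SGD steps from $x$ with stepsize $\alpha$ and samples $Z_1,\dots,Z_i$. Write $\Gamma_i=\Gamma(Z_i)$.

**Lemma B.1** (Uniform tracking)**.** *Let $R,M,u\ge1$ and $1\le j\le M^p$. Suppose that*
$$\delta(j):=18\sigma\alpha u(\sqrt j+M)\le1.$$
*Outside an event of probability at most $((3/\alpha)^d+1)e^{-u}$, the condition $\max_{i\le j}\Gamma_i\le M$ implies*
$$\|X_j(y)-\Phi^jy\|\le R\,\delta(j)\qquad\text{for all }\|y\|\le R.$$

*Proof.* Put $v=\sqrt j+M$ and $\Delta=3\sigma R\alpha uv$, so that $6\Delta=R\delta(j)\le R$. Let $\bar\Gamma_i=\Gamma_i\mathbf 1\{\Gamma_i\le M\}$. Its second moment is at most $\sigma$ if $p\ge2$, and at most $\sigma M^{2-p}$ if $p<2$. Since $j\le M^p$,
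$$j\,\mathbb E\bar\Gamma_1^2\le\sigma v^2,\qquad j\,\mathbb E[\Gamma_1;\Gamma_1>M]\le j\sigma M^{1-p}\le\sigma v. \tag{S3}$$
Using $e^s\le1+2s$ on $[0,1]$, we get $\mathbb E\exp(\sum_{i\le j}\bar\Gamma_i^2/v^2)\le e^{2\sigma}$. Hence, except with probability $e^{-u}$,
$$\alpha^2R^2\sum_{i\le j}\bar\Gamma_i^2\le\alpha^2R^2v^2(2\sigma+u)\le\Delta^2. \tag{S4}$$

*A fixed starting point.* Fix $\|x\|\le R$, and write $X_i=X_i(x)$ and $e_i=X_i-\Phi^ix$. Let $\tau$ be the first $i$ with $\|e_i\|>3\Delta$. For $i\le\tau$ we have $\|X_{i-1}\|\le2R$. Thus
$$\xi_i:=-\frac{\mathbf 1\{i\le\tau\}}{3\Delta R}\big\langle e_{i-1},\,g(X_{i-1},Z_i)-\nabla f(X_{i-1})\big\rangle$$
is a martingale difference with $|\xi_i|\le\Gamma_i$.

Put $\bar\xi_i=\xi_i\mathbf 1\{\Gamma_i\le M\}$. By (S3), its conditional mean is at most $\sigma v/j$, and its conditional second moment is at most $\sigma v^2/j$. Since $e^s\le1+s+s^2$ on $[-1,1]$, the conditional expectation of $e^{\bar\xi_i/v}$ is at most $e^{2\sigma/j}$. Therefore, except with probability $e^{-u}$,
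$$\alpha R\sum_{i\le j}\bar\xi_i\le\alpha Rv(2\sigma+u)\le\Delta. \tag{S5}$$

Expanding the square and using monotonicity of $\nabla f$ gives, for $i\le\tau$,
$$\|e_i\|^2\le\|e_{i-1}\|^2+6\Delta\alpha R\,\xi_i+\alpha^2R^2\Gamma_i^2.$$
Suppose that (S4), (S5) and $\max_{i\le j}\Gamma_i\le M$ hold. Then $\tau\le j$ would imply $\|e_\tau\|^2\le7\Delta^2$, contradicting the definition of $\tau$. So $\|e_i\|\le3\Delta$ for all $i\le j$.

*All starting points.* Require (S5) at every point of an $\alpha R$-net of the ball of radius $R$. Such a net needs at most $(3/\alpha)^d$ points. Given $y$ in the ball, choose a net point $x$ with $\|y-x\|\le\alpha R\le\Delta$. While both trajectories remain in the ball of radius $2R$, condition (2) gives the stability estimate of Bassily et al. (2020):
$$\|X_i(y)-X_i(x)\|^2\le\|X_{i-1}(y)-X_{i-1}(x)\|^2+\alpha^2R^2\Gamma_i^2.$$
By (S4) and induction, their distance is at most $2\Delta$ and $\|X_i(y)\|\le R+5\Delta\le2R$. Finally $\|\Phi^jy-\Phi^jx\|\le\Delta$, so the total error is at most $6\Delta$. □

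### B.2 COMPLETION OF THE UPPER BOUND

Below, $C$ is independent of $k$ and $R$. Let stage $k$ begin at time $t_k$ and have $n$ samples, $P$ passes and stepsize $\alpha$. Then $t_k\asymp T=32^k$ for $k\ge2$, and the total stepsize of the stage is
$$S:=\alpha nP\asymp k^{-5}T^r.$$

*Good events.* Set $M=(k^2n)^{1/p}$ and $u=ck$, with $c\ge1$ large enough that $Pn^2((3/\alpha)^d+1)e^{-u}\le k^{-2}$. By (3),
$$n^{1-1/q}\ge T^r,\qquad \alpha M\le2T^{-r/2},\qquad \alpha\le T^{-r}.$$
The last inequality uses $r\le1/2$. Writing $\delta_k$ for the function in Lemma B.1, we obtain
$$P\delta_k(n)\le Ck^3S\,n^{1/q-1}\le Ck^{-2},\qquad \delta_k(j)^2\le Ck^2T^{-r}(1+\alpha j). \tag{S6}$$

For all large $k$, independently of $R$, Lemma B.1 thus applies to each of the at most $Pn^2$ windows contained in a single pass. The probability that some sample of the stage has $\Gamma>M$ is at most $\sigma/k^2$. So there is an event $E_k(R)$, of probability at least $1-(\sigma+1)/k^2$, on which the tracking bound holds for all these windows and all starting points of norm at most $R$.

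*Boundedness.* Take $k_0$ so large that these events are defined for $k\ge k_0$ and the quantities $P\delta_k(n)$, summed over $k\ge k_0$, total at most $1/2$. Then choose a deterministic $R\ge1$ with $\mathbb P(\|x_{t_{k_0}}\|>R/2)\le1/k_0$. Work on the event
$$\{\|x_{t_{k_0}}\|\le R/2\}\cap\bigcap_{k\ge k_0}E_k(R),$$
which has probability at least $1-C/k_0$. A pass, or an initial part of one, that starts in the ball of radius $R$ increases the norm by at most $R\delta_k(n)$. By induction, $\|x_t\|\le R$ for all $t\ge t_{k_0}$.

*Arbitrary windows.* Split a window of $j$ steps in stage $k$ at the pass boundaries. Since $\Phi$ is nonexpansive, its tracking error is at most the sum of the errors of its pieces.

If $j\le n$, there are at most two pieces, and the error is at most $2R\delta_k(j)$. If $n<j\le nP$, there are at most $3j/n$ pieces, and the squared error is at most
$$9R^2\Big(\frac j{nP}\Big)^2\big(P\delta_k(n)\big)^2\le9R^2\,\frac{\alpha j}S.$$
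By (S6), condition (S2) therefore holds throughout the stage with $\eta=CR^2k^5T^{-r}$. Enlarge $C$ so that $\eta S\ge R^2$.

*Objective values.* Lemma A.1 with $a=t_k$, $t=t_{k+1}$ and $z=0$ gives $F(x_{t_{k+1}})\le CR^2k^6T^{-r}$. For $t_k<t\le t_{k+1}$, the same lemma with $z=x_{t_k}$ gives
$$F(x_t)\le2F(x_{t_k})+CR^2k^6T^{-r}.$$
Bounding $F(x_{t_k})$ by the first estimate in the preceding stage yields $F(x_t)=O(t^{-r}\log^6t)$ on our event. Letting $k_0\to\infty$ proves the theorem. □

## C PROOF OF THEOREM 2.2

### C.1 THE INSTANCES

Let $Z$ be symmetric with
$$\mathbb P(|Z|>u)=H(u):=\frac{e^p}{(e+u)^p\log^2(e+u)}\qquad(u\ge0).$$
Then $\mathbb E|Z|^p<\infty$. Its density $\psi(z)=-H'(|z|)/2$ decreases in $|z|$. Since $p\le4$,
$$\psi(z)\le\frac{3H(u)}{e+u}\qquad(|z|\ge u). \tag{S7}$$

For real $m\ge2$, define $\phi_m$ by $\phi_m(0)=0$ and
$$\phi_m'(x)=\frac{\operatorname{sgn}(x)\min\{|x|,1\}^{m-1}}{m-1}.$$
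This function is convex, has a 1-Lipschitz derivative, and equals $|x|^m/(m(m-1))$ on $[-1,1]$. Let $\mathcal I_m$ have objective $\phi_m$, oracle $g(x,z)=\phi'_m(x)+z$, samples distributed as $Z$, and $x_0$ uniform on $[0,1]$. It satisfies (1) and (2).

Fix $r>0$. Call a trajectory *fast* if $\sup_tt^r\phi_m(x_t)<\infty$. Say that a plan *succeeds* on $\mathcal I_m$ if its trajectory is fast with positive probability. In that case there are deterministic $A,t_0$ and an event of positive probability on which
$$|x_t|\le At^{-r/m}\qquad(t\ge t_0). \tag{S8}$$

### C.2 PROGRESS AND ANTI-CONCENTRATION

**Lemma C.1** (Necessary progress)**.** *If a plan succeeds on $\mathcal I_m$ with $m>2$, then $\sum_{t\ge1}\alpha_tt^{-\theta}=\infty$, where $\theta=r(1-2/m)$.*

*Proof.* Suppose the series converges, and fix the values of all samples. Let $(x_t)$ and $(x_t')$ be two fast trajectories. Both are $O(t^{-r/m})$, and $\phi_m''(x)=|x|^{m-2}$ near zero. Hence, for large $t$,
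$$|x_{t+1}-x'_{t+1}|\ge(1-C\alpha_tt^{-\theta})\,|x_t-x'_t|.$$
A tail product of these factors is positive, while $x_t-x_t'\to0$. So the two trajectories coincide after finitely many steps.

Because $m>2$, each update map is strictly monotone on each of finitely many intervals covering $\mathbb R$. It is therefore finite-to-one, and only countably many starting points can merge with a given trajectory. Thus at most countably many starting points are fast. Since $x_0$ has a density and is independent of the samples, success has probability zero, a contradiction. □

**Lemma C.2** (Seminorm anti-concentration)**.** *Let $\mathcal N$ be a seminorm on $\mathbb R^n$, where $n\le T$ and $T\ge3$. Let $c_i$ be its value at the $i$th coordinate vector. If $\mathbb P(\mathcal N(Z_1,\dots,Z_n)\le1)\ge\omega>0$, then*
$$\|c\|_p\le C\log^2T.$$
*If $\mathcal N$ is the absolute value of a linear form, then also $\|c\|_q\le C\log^2T$. Here $C$ depends only on $p$ and $\omega$.*

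*Proof.* Discard indices with $c_i=0$, and let $E$ be the event in the hypothesis. Given the other coordinates, the values of $Z_i$ for which $E$ holds form a set of diameter at most $2/c_i$. Since $\psi\le2$, we get $c_i\le4/\omega$.

Put $\Lambda=12/\omega$ and $A_i=\{|Z_i|>\Lambda/c_i\}$. The diameter bound and (S7) give
$$\mathbb P\big(E\cap A_i\mid(Z_j)_{j\ne i}\big)\le\frac6\Lambda\,\mathbb P(A_i).$$
Multiply by the indicator that no $A_j$ with $j<i$ occurs, take expectations, and sum over $i$. This yields $\mathbb P(E\cap\bigcup_iA_i)\le\omega/2$. Consequently
$$\frac\omega2\le\prod_i\big(1-\mathbb P(A_i)\big),\qquad\text{so}\qquad\sum_iH(\Lambda/c_i)\le\log\frac2\omega.$$
For $1/T\le c_i\le4/\omega$, we have $c_i^p\le CH(\Lambda/c_i)\log^2T$. The remaining indices contribute at most $1$ to $\sum_ic_i^p$. This proves the first claim, and the second when $p\le2$.

Now let $p>2$, so that $Z$ has finite variance. By symmetry we may take the linear form to be $\sum_ic_iZ_i$. Suppose a sequence of such forms satisfies the hypothesis and has $\|c\|_2\to\infty$. Since $\max_ic_i\le4/\omega$, Lindeberg's theorem shows that $\sum_ic_iZ_i/\|c\|_2$ converges to a nondegenerate normal law. Then $\mathbb P(E)\to0$, a contradiction. Hence $\|c\|_2\le C$. □

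### C.3 THE BUDGETS

Fix an integer $J\ge2$, to be chosen later. For $0\le j<J$, put
$$m_j=\frac{2J}{J-j},\qquad\theta_j=r\Big(1-\frac2{m_j}\Big)=\frac{jr}J,\qquad\theta:=\theta_{J-1}=r-\frac rJ.$$
Suppose that a plan succeeds on every $\mathcal I_{m_j}$. For parts (a) and (b), only $j=0$ and $j=J-1$ will be used. The notation $\lesssim$ hides constants and fixed powers of $\log T$.

For a window $W=[s,s')\subseteq[T,2T)$, define
$$\alpha(W)=\sum_{t\in W}\alpha_t,\qquad w_i(W)=\sum_{t\in W:\,i_t=i}\alpha_t,\qquad D_j(W)=T^{\theta_j/2}+\alpha(W)T^{-\theta_j/2}.$$
Summing the updates on $\mathcal I_{m_j}$ gives
$$\sum_iw_i(W)Z_i=x_s-x_{s'}-\sum_{t\in W}\alpha_t\phi_{m_j}'(x_t).$$
On the event (S8), for $t\ge T\ge t_0$, we have $|x_t|\le CT^{-(r-\theta_j)/2}$ and $|\phi_{m_j}'(x_t)|\le CT^{-(r+\theta_j)/2}$. Hence, with probability bounded below uniformly in large $T$,
$$\max_W\frac{|\sum_iw_i(W)Z_i|}{D_j(W)}\le CT^{-r/2}.$$
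The left side is a seminorm of the at most $T$ distinct samples used in $[T,2T)$. Lemma C.2 therefore gives
$$\Big(\sum_i\max_W\frac{w_i(W)^p}{D_j(W)^p}\Big)^{1/p}\lesssim T^{-r/2}, \tag{S9}$$
$$\|w(W)\|_q\lesssim T^{-r/2}D_j(W)\quad\text{for every }W. \tag{S10}$$

Taking $j=0$ and single-step windows in (S9) shows that $\alpha_t/(1+\alpha_t)\to0$. In particular, $\alpha_t\le1$ eventually.

By Lemma C.1, infinitely many powers of two $T$ satisfy $\alpha([T,2T))\ge T^\theta/\log^2T$. For each large such $T$, let $I$ be the shortest initial window of $[T,2T)$ that reaches this total, and put $S=\alpha(I)$. Then
$$T^\theta/\log^2T\le S\le T^\theta.$$
For each sample used in $I$, let $k_i$ be its number of uses there, $a_i$ its largest stepsize there, and $w_i=w_i(I)$. We have
$$S=\sum_iw_i,\quad w_i\le k_ia_i,\quad\|k\|_1\le T,\quad\|a\|_p\lesssim T^{-r/2},\quad\|w\|_q\lesssim1. \tag{S11}$$
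The fourth relation follows from (S9) with $j=0$ and single-step windows. The fifth follows from (S10), since $D_{J-1}(I)\le2T^{\theta/2}$.

### C.4 COMPLETION OF THE LOWER BOUND

*All plans.* Let $\lambda=1-1/p$ for $p\le2$, and $\lambda=p/(p+2)$ for $p\ge2$. Then
$$\lambda+\frac\lambda p+\frac{1-\lambda}q=1,\qquad r_*=\frac{2\lambda}{2+\lambda}.$$
By (S11) and Hölder's inequality,
$$S\le\sum_i(k_ia_i)^\lambda w_i^{1-\lambda}\le\|k\|_1^\lambda\,\|a\|_p^\lambda\,\|w\|_q^{1-\lambda}\lesssim T^{\lambda(1-r/2)}.$$
Letting $T\to\infty$ along the chosen sequence gives
$$\theta\le\lambda(1-r/2). \tag{S12}$$

*Limited repetition.* Let $p'=p/(p-1)$. If $K(t)=O(t^\kappa)$, then
$$S\le\|k\|_{p'}\|a\|_p\le K(2T)^{1/p}\,T^{1/p'}\|a\|_p.$$
Therefore
$$\theta+\frac r2\le\frac{p-1+\kappa}p. \tag{S13}$$

*Limited storage.* Let $p\le2$ and $B(t)=O(t^\beta)$. Let $W_i$ be the smallest window containing all uses of sample $i$ in $I$, and put $\ell_i=\alpha(W_i)\le S$. Each time $t$ belongs to at most $B(t)$ of these windows, so $\sum_i\ell_i\lesssim ST^\beta$.

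For each $i$, choose the least $j$ with $T^{\theta_j}\ge\ell_i$. Then
$$D_j(W_i)\le2T^{\theta_j/2}\le2T^{r/(2J)}\sqrt{1+\ell_i}.$$
Summing (S9) over the $J$ values of $j$ shows that the vector $(w_i/\sqrt{1+\ell_i})_i$ has $p$-norm $\lesssim T^{-\theta/2}$. Since $p'\ge2$, we also have
$$\sum_i(1+\ell_i)^{p'/2}\lesssim T+S^{p'/2-1}\sum_i\ell_i\lesssim T+S^{p'/2}T^\beta.$$
Hölder's inequality now gives $S\lesssim T^{-\theta/2}\big(T^{1/p'}+S^{1/2}T^{\beta/p'}\big)$. Hence
$$\theta\le\max\{r_1,\ \beta/p'\}. \tag{S14}$$

*Choice of the instance.* Let $r>\rho$. Since $\theta=r-r/J$, we can choose $J$, depending only on $p$, $r$ and the class, so that one of the applicable inequalities (S12)–(S14) is false. Every plan in the class then fails almost surely on at least one of the instances $\mathcal I_{m_j}$ used above.

Take the product of these instances, with independent coordinates and with the sum of their objectives. SGD acts on each coordinate separately, and each summand is nonnegative. So every plan in the class fails almost surely on the product. In (a) and (b), the product has two factors. □

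## D PROOF OF COROLLARY 2.3

Theorem 2.2 shows that each optimal exponent is at most $\rho$. The plan of Theorem 2.1 has $K(t)=O(t^{1-\nu})$ and $B(t)=O(t^\nu)$, and it has $B(t)=1$ when $\nu=1$. Choose $\nu$ as follows:

- in (a), $\nu=\nu_*$;
- in (b), $\nu=\max\{\nu_*,1-\kappa\}$;
- in (c), $\nu=1$ if $\beta\le2/3$, and $\nu=\min\{\nu_*,\beta\}$ otherwise.

In each case $r(\nu)=\rho$. Direct comparison gives $r_*>r_1$ for $1<p<4$, and $r_*=r_1=1/2$ at $p=4$. □

## E PROOF OF PROPOSITION 4.1

We record past samples in the iterate, an idea used in overfitting constructions such as that of Vansover-Hager et al. (2025).

Let $\mathbb K$ be the countable field generated by the stepsizes. Mycielski's theorem (Kechris, 1995, Theorem 19.1) states that, given countably many meager finitary relations on a nonempty perfect Polish space, there is a Cantor set in which no tuple of distinct points satisfies any of them. Apply it to the nontrivial linear relations over $\mathbb K$. We obtain a Cantor set $Q\subset[1,2]$ that is linearly independent over $\mathbb K$. Let $Z$ be symmetric, with $|Z|$ atomless on $Q$.

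Call $t$ a *repeat time* if $i_t\in\{i_0,\dots,i_{t-1}\}$. For each repeat time, let $E_t$ be the set of pairs
$$(y,z)=\Big(-\sum_{s<t}\alpha_sz_{i_s},\ z_{i_t}\Big),$$
where the numbers $z_i$ have distinct absolute values in $Q$. This set is $\sigma$-compact, hence Borel.

By linear independence, $y$ determines the finite set $\{|z_{i_s}|:s<t\}$ and its coefficients. The absolute values of the coefficients sum to $\sum_{s<t}\alpha_s$, so $y$ also determines $t$. Thus the sets $E_t$ are disjoint. Moreover, for each $y$, only finitely many $z$ satisfy $(y,z)\in\bigcup_tE_t$.

Take $f(x,y)=x^2/2$, start at $(0,0)$, and define
$$g((x,y),z)=\begin{cases}\big((x-1)/\alpha_t,\ z\big),&(y,z)\in E_t\text{ for a repeat time }t,\\(x,\ z),&\text{otherwise.}\end{cases}$$
At each fixed point $(x,y)$, the oracle equals $(x,Z)$ almost surely. It is therefore unbiased and satisfies both (1) and the ABC condition.

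Along the run, the samples have distinct absolute values almost surely, and the second coordinate is $y_t=-\sum_{s<t}\alpha_sZ_{i_s}$. Hence $(y_t,Z_{i_t})\in E_t$ at every repeat time. Each such update sets the first coordinate to $1$, where the objective gap is $1/2$. □
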